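# On the Best Positive Weights for a Signed Laplacian and their Connection to Ordered Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted Laplacian with a connected positive part tolerates one negative edge up to the inverse of the effective resistance between its ends. We ask what common fraction of these individual limits several negative edges can reach together, when all edge locations are fixed and the positive weights may be chosen. We show that the best fraction lies between $1/\kappa$ and $O(\log n)/\kappa$. Here $n$ is the number of nodes, and $\kappa$ is the least number such that a positive spanning tree can be assembled edge by edge with each step connecting the ends of at most $\kappa$ new negative edges. The fraction can approach one exactly when $\kappa=1$, which holds whenever the negative edges form a matching. If the positive part is a tree, the logarithmic factor can be replaced by $9$. For every $\varepsilon>0$, the best fraction is NP-hard to approximate within $n^{1-\varepsilon}$.

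## I. Introduction

The trajectories of a linear consensus protocol on an undirected graph are bounded exactly when its weighted Laplacian is positive semi-definite. Zelazo and Bürger related this property to effective resistance [1], [2]. Suppose that the positive edges form a connected graph $\mathcal G_+$, and let $\mathcal R_k$ be the effective resistance in $\mathcal G_+$ between the ends of a negative edge $k$. On its own, this edge may have any magnitude up to $\mathcal R_k^{-1}$ [1, Thm. III.3]. Several negative edges may all reach their limits if the positive paths joining their ends share no edge [1, Thm. III.4].

When the paths overlap, the negative edges interact. For given weights, later work describes the interaction exactly through matrix conditions and multiport resistances [3], [4], [5]. In an engineered network, however, the positive weights are often ours to choose. *Can a choice of positive weights replace the disjointness hypothesis of [1]? If not, how much of the individual limits must be given up?*

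Let $1/\theta$ be the supremum, over positive weights, of the common fraction of their limits that the negative edges can reach. The limits move with the weights, so this is not the usual semidefinite weight design problem. We compare $\theta$ with the combinatorial width $\kappa$ described in the abstract, and prove for every connected $\mathcal G_+$ that

$$\theta=1\iff\kappa=1,\qquad\qquad \frac{\kappa}{C\ln n}\le\theta\le\kappa ,$$

where $C$ is an absolute constant. The main work is the lower bound. It says that no weighting does much better than a single spanning tree with widely separated weights.

Two other lines of work are related. If the positive Laplacian could be replaced by an arbitrary definite form, the question would become the radial isotropy problem of Barthe and Forster [6], [7], in which $\mathcal G_+$ plays no role. Tree congestion is a standard tool for comparing two fixed Laplacians [8], and a reweighted random spanning tree is dominated by $O(\log n)$ times its graph [9]. We also use a random spanning tree, but need a different property of it, because passing to the tree changes every $\mathcal R_k$.

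Section II introduces the width and settles the case $\theta=1$ and the case of trees. Section III proves the general lower bound. Section IV applies the results to consensus networks, and Section V concludes.

*Preliminaries.* Throughout, $\mathcal G_+=(\mathcal V,\mathcal E_+)$ is a connected simple graph on $n\ge2$ nodes, with weights $w_e>0$, resistances $r_e=1/w_e$ and Laplacian $L_+$. The negative edges $k=(u_k,v_k)$, with $u_k\neq v_k$, form a nonempty set $\mathcal E_-$.

Give $\mathcal H=\mathbf 1^\perp$ the inner product $\langle a,b\rangle=a^TL_+^\dagger b$. For $b_{uv}=\mathbf e_u-\mathbf e_v$ we have $\mathcal R_{uv}=\|b_{uv}\|^2$. We write $b_k=b_{u_kv_k}$ and $\hat b=b/\|b\|$. For $X\subseteq\mathcal V$, let $\Pi_X$ be the orthogonal projection onto the vectors of $\mathcal H$ supported in $X$.

To allow unequal fractions, each negative edge has a *demand* $\ell_k>0$ and receives the weight $-\alpha\ell_k/\mathcal R_k$. The question above is the case of *unit demands*, $\ell_k=1$. The signed Laplacian is positive semi-definite if and only if $\alpha\le1/\lambda(w)$, where $\lambda=\lambda(w)$ is the least number with

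$$\sum_{k\in\mathcal E_-}\frac{\ell_k}{\mathcal R_k}(x_{u_k}-x_{v_k})^2\le\lambda\,x^TL_+x\quad\text{for all }x. \tag{1}$$

We set $\theta=\inf_{w>0}\lambda(w)$.

Substituting $x=L_+^\dagger a$ shows that $\lambda$ is the largest eigenvalue of the operator $M=\sum_k\ell_k\hat b_k\hat b_k^*$ on $\mathcal H$. Hence every operator $B$ on $\mathcal H$ satisfies

$$\sum_k\ell_k\|B\hat b_k\|^2=\operatorname{tr}(BMB^*)\le\lambda\operatorname{tr}(BB^*). \tag{2}$$

In particular, $\sum_k\ell_k\le\lambda n$. For unit demands, $1\le\lambda\le|\mathcal E_-|$.

## II. Ordered Spanning Trees and the Choice of Weights

In this section we construct weights from spanning trees and determine when they recover the conclusion of [1, Thm. III.4]. Given a spanning tree $\mathcal T$ of $\mathcal G_+$, the *path of* $k\in\mathcal E_-$ is the path in $\mathcal T$ between its ends.

**Definition II.1.** Order the edges of $\mathcal T$. A tree edge *closes* $k$ if it comes last in this order among the edges of the path of $k$. Its *cost* is the total demand that it closes. Let $\kappa(\mathcal T)$ be the minimum over orders of the largest cost. The *width* is $\kappa=\min_{\mathcal T}\kappa(\mathcal T)$.

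For a subtree $S\subseteq\mathcal T$ and an edge $e$ of $S$, let $c_S(e)$ be the total demand of the negative edges whose paths lie in $S$ and use $e$.

**Proposition II.2.** *One has $\kappa(\mathcal T)=\max_S\min_{e\in S}c_S(e)$, where $S$ ranges over the subtrees with at least one edge.*

*Proof.* In any order, the last edge $e$ of $S$ costs at least $c_S(e)$. Conversely, put an edge minimizing $c_{\mathcal T}$ last, and order the two remaining subtrees recursively. Each cost then equals $\min_e c_S(e)$ for some $S$. ∎

**Proposition II.3.** *One has $\theta\le\kappa$.*

*Proof.* Let $e_1,\dots,e_{n-1}$ be an optimal ordered tree. Put $r_{e_i}=t^i$, and give the other edges of $\mathcal G_+$ weight zero for the moment. The vectors $\hat b_{e_i}$ are then an orthonormal basis of $\mathcal H$. The coordinates of $\hat b_k$ are $\pm\sqrt{r_e/\mathcal R_k}$ on the path of $k$ and zero elsewhere.

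As $t\to\infty$, only the coordinate of the closing edge survives. The matrix of $M$ therefore tends to the diagonal matrix of costs. Since $\lambda$ is continuous on nonnegative weights with connected support, the zero weights can be replaced by small positive ones. ∎

Growing a tree one node at a time shows that $\kappa$ is at most the largest total demand at a node. Thus negative edges forming a matching can all come arbitrarily close to their limits, however much their paths overlap.

Interactions can also be removed by cancellation, as in a balanced Wheatstone bridge. The next result shows that cancellation produces no further placements with $\theta=1$.

**Theorem II.4.** *For unit demands, $\theta=1$ if and only if $\kappa=1$.*

*Proof.* Sufficiency follows from Proposition II.3. For necessity, take a sequence of weights with $\lambda\to1$. Since $\lambda\ge1+|\langle\hat b_k,\hat b_{k'}\rangle|$ for $k\ne k'$, all these inner products tend to zero.

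Pass to a subsequence along which every ratio $w_e/w_f$ converges in $[0,\infty]$. This divides $\mathcal E_+$ into classes $\mathcal E_1,\mathcal E_2,\dots$ of comparable weights, heaviest first. Let $t_j$ be the weight of a fixed edge of $\mathcal E_j$. Form the multigraph $H_j$ by contracting the earlier classes, deleting the later ones, and giving $e\in\mathcal E_j$ the weight $\lim w_e/t_j$. A negative edge has *level* $j$ if its ends are distinct nodes of one component of $H_j$. Each negative edge has exactly one level.

Let $b$ be a fixed linear combination of vectors $b_k$ of level $j$. By Thomson's principle, $t_j\|b\|^2$ is the minimum of $\sum_e(t_j/w_e)f_e^2$ over flows $f$ with divergence $b$. This minimum converges to the corresponding minimum in $H_j$. For the upper limit, lift an optimal flow of $H_j$ using the contracted edges. For the lower limit, note that the minimizing flows are acyclic and hence bounded. Any limit point vanishes on the later classes and gives a feasible flow in $H_j$.

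By polarization, distinct negative edges of level $j$ have zero transfer resistance in $H_j$. Suppose two of them are $(v,u)$ and $(v,u')$ in $H_j$. Their transfer resistance is the $(u,u')$ entry of the inverse Laplacian of their component, grounded at $v$. This entry is positive if $u$ and $u'$ lie in one component of $H_j-v$. Hence $v$ separates $u$ from $u'$.

Now grow a spanning tree in each component of $H_j$, one node at a time. When $v$ is added, the earlier nodes are connected without $v$, so at most one negative edge joins $v$ to them. Listing the chosen edges for $j=1,2,\dots$ gives an ordered spanning tree of $\mathcal G_+$ with all costs at most one. ∎

When $\mathcal G_+$ is a tree, the width determines $\theta$ up to a constant. The proof uses a path decomposition of the kind found in tree embeddings [10].

**Theorem II.5.** *If $\mathcal G_+$ is a tree, then $\kappa/9\le\theta\le\kappa$. If it is a path, then $\theta=\kappa$.*

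*Proof.* Fix $w$ and a subtree $S$, and regard resistances as lengths. Let $r(S)$ be the total length of $S$, and restrict all sums to negative edges with both ends in $S$. Then $\sum_k\ell_k\mathcal R_k=\sum_{e\in S}r_ec_S(e)$. By Propositions II.2 and II.3, it suffices to bound this sum by $9\lambda r(S)$, or by $\lambda r(S)$ for a path.

For a path $J\subseteq S$, let $o_{kJ}$ be the length it shares with the path of $k$. Apply (2) to the projection onto $b_{uv}$, where $u,v$ are the ends of $J$. This gives

$$\sum_k\ell_k\,o_{kJ}^2/\mathcal R_k\le\lambda\,r(J). \tag{3}$$

If $S$ is a path, take $J=S$.

In general, root $S$ and partition its edges into downward paths $J$, each a longest downward path starting with its first edge. Let $A_s$ be the set of top nodes of those $J$ with $r(J)>s$. Then $\int_0^\infty|A_s|\,ds\le r(S)$. Moreover, $\|\Pi_{A_s}b_k\|^2$ is at least the length of the portion of the path of $k$ between its first and last nodes in $A_s$.

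The partition cuts the path of $k$ into pieces. At most one piece, adjacent to the highest node of the path, fails to reach the top of its $J$. The others form two upward runs, possibly empty.

Let $o_1,o_2,\dots$ be the lengths of the pieces of one run, from below. The path $J$ containing piece $i$ has length at least $o_1+\dots+o_i$. So both ends of piece $i$ lie in $A_s$ whenever $s<o_1+\dots+o_{i-1}$. If the runs have lengths $\beta_1,\beta_2$ and the exceptional piece has length $\beta_0$, it follows that

$$\sum_Jo_{kJ}^2+2\int_0^\infty\|\Pi_{A_s}b_k\|^2ds\ \ge\ \beta_0^2+\beta_1^2+\beta_2^2\ \ge\ \mathcal R_k^2/3 .$$

Multiply by $\ell_k/\mathcal R_k$ and sum over $k$. By (2) and (3), the left side is at most $3\lambda r(S)$. ∎

The constant $9$ cannot be lowered below $2$. Take a positive star with $m$ leaves, and join all pairs of leaves by negative edges of unit demand. Then $\kappa=m-1$, while unit weights give $\lambda=m/2$.

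## III. Effective Resistance and the Near-Optimality of Spanning Trees

For a general graph we must find a good tree. We draw it at random, with probability proportional to the product of its weights. The key estimate is that two disjoint parts of this tree with few leaves are unlikely to have much demand between them.

For nonempty $X\subseteq\mathcal V$, let $D(X)$ and $G_X$ be the determinant and inverse of the principal submatrix $L_+[\mathcal V\setminus X]$. Extend $G_X$ by zeros and put $g_X(u)=G_X(u,u)$. For $Y$ disjoint from $X$, the Schur complement formulas give

$$D(X\cup Y)=D(X)\det G_X[Y],\qquad G_{X\cup Y}=G_X-G_X[\cdot,Y]\,G_X[Y]^{-1}G_X[Y,\cdot]. \tag{4}$$

The number $b^TG_Xb$ is the maximum of $(b^Tx)^2$ subject to $x|_X=0$ and $x^TL_+x\le1$. For $b\in\mathcal H$ it equals $\|b-\Pi_Xb\|^2$. In particular, $g_X(u)$ decreases as $X$ grows, and $g_X(u)\le\mathcal R_{uv}$ for $v\in X$.

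A forest $F\subseteq\mathcal G_+$ is *rooted at* $X$ if it contains $X$ and each component has exactly one node in $X$. Let $Y$ be its set of other nodes and $w(F)$ the product of its weights. By the matrix-tree theorem [11], [12], $D(X)$ is the total weight of the spanning forests rooted at $X$. A random such forest therefore contains $F$ with probability

$$p_X(F)=w(F)\,D(X\cup Y)/D(X)=w(F)\det G_X[Y].$$

Let $\mathcal F(X,Z)$ be the set of forests rooted at $X$ that contain $Z$ and whose leaves outside $X$ all belong to $Z$. Each rooted spanning forest contains exactly one of them, namely $X$ together with the paths from $Z$ to $X$. Thus

$$\sum_{F\in\mathcal F(X,Z)}p_X(F)=1. \tag{5}$$

Our first estimate uses a Doob transform, a known device for comparing forest measures [13].

**Proposition III.1.** *Let $y\ge0$ be a vector on $\mathcal V\setminus X$ with $\operatorname{diag}(y)\preceq\frac12L_+[\mathcal V\setminus X]$. Put $\Phi(F)=\sum_uy_u\big(g_X(u)-g_{X\cup Y}(u)\big)$. Then*

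$$\sum_{F\in\mathcal F(X,Z)}p_X(F)\,e^{\Phi(F)/2}\le\prod_{z\in Z}\Big(1+\sqrt{2g_X(z)\,\mathbf 1^Ty}\Big).$$

*Proof.* Write $K=L_+[\mathcal V\setminus X]$, $G=K^{-1}$, $K'=K-\operatorname{diag}(y)$ and $G'=K'^{-1}$. The Neumann series gives $G+G\operatorname{diag}(y)G\preceq G'\preceq2G$. The matrix

$$N=G[Y]^{-1/2}\,(G\operatorname{diag}(y)G)[Y]\,G[Y]^{-1/2}$$

satisfies $0\preceq N\preceq I/2$, and its trace is $\Phi(F)$ by (4). Hence

$$\det G'[Y]\ge\det G[Y]\det(I+N)\ge e^{\Phi(F)/2}\det G[Y]. \tag{6}$$

The matrix $K'$ is positive definite with nonpositive off-diagonal entries, so $G'$ is entrywise nonnegative. Put $\psi=\mathbf 1+G'y\ge\mathbf 1$, so that $K'\psi=K\mathbf 1$. Set $\psi_v=1$ for $v\in X$, and consider the positive weights $\tilde w_{uv}=w_{uv}\psi_u\psi_v$. The equation for $\psi$ shows that their Laplacian, restricted to $\mathcal V\setminus X$, is $\operatorname{diag}(\psi)K'\operatorname{diag}(\psi)$. For these weights,

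$$\tilde p_X(F)=w(F)\det G'[Y]\prod_{v\in Y}\psi_v^{\deg_F(v)-2}\ \ge\ w(F)\det G'[Y]\prod_{z\in Z}\psi_z^{-1}.$$

By (6), and by (5) applied to $\tilde w$, the sum in the statement is at most $\prod_{z\in Z}\psi_z$.

Finally, $\operatorname{diag}(y)\preceq K'$ implies $y^TG'y\le\mathbf 1^Ty$. The Cauchy–Schwarz inequality then gives $(\psi_z-1)^2\le2g_X(z)\,\mathbf 1^Ty$. ∎

For the rest of this section, fix $w$ and scale the demands so that $\lambda=1$. Then $\sum_k\ell_k\le n$.

Given $\sigma>0$, say that $k$ *links* node sets $X_1,X_2$ if

$$\mathcal R_k\ge\sigma,\qquad g_{X_1}(u_k)\le\mathcal R_k/n,\qquad g_{X_2}(v_k)\le\mathcal R_k/n. \tag{7}$$

Let $\Lambda$ denote the total demand of the linking edges.

**Proposition III.2.** *Fix $\sigma$ and node sets $A\ne\emptyset$, $Z_1$, $Z_2$. Consider the pairs $F_i\in\mathcal F(A,Z_i)$, $i=1,2$, whose node sets $X_i$ satisfy $X_1\cap X_2=A$. Then*

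$$\sum_{(F_1,F_2)}p_A(F_1\cup F_2)\,e^{\Lambda/288}\le3e^{|A|}\,\Psi,\qquad\Psi=\prod_{z\in Z_1\cup Z_2}\Big(1+\sqrt{n\,g_A(z)/\sigma}\Big).$$

*Proof.* Write $\Pi_i=\Pi_{X_i}$ and $Y_i=X_i\setminus A$. The identity $I=(I-\Pi_1)+\Pi_1(I-\Pi_2)+\Pi_1\Pi_2$ and inequality (2) give

$$\frac\Lambda3\le\sum_{k\text{ linking}}\ell_k\Big(\|(I-\Pi_1)\hat b_k\|^2+\|(I-\Pi_2)\hat b_k\|^2\Big)+\operatorname{tr}(\Pi_1\Pi_2). \tag{8}$$

We first treat the trace. Put $O=G_A[Y_1]^{-1/2}G_A[Y_1,Y_2]G_A[Y_2]^{-1/2}$ and $\Phi_0=\operatorname{tr}(OO^T)$. For fixed $a\in A$, the vectors $(I-\Pi_A)b_{va}$ have Gram matrix $G_A$, and those with $v\in Y_i$ span the range of $\Pi_i-\Pi_A$. Hence $\operatorname{tr}(\Pi_1\Pi_2)=|A|-1+\Phi_0$. Moreover,

$$p_A(F_1\cup F_2)=p_A(F_1)p_A(F_2)\det(I-OO^T)\le p_A(F_1)p_A(F_2)e^{-\Phi_0}.$$

By (5), $\sum p_A(F_1\cup F_2)e^{\Phi_0}\le1$.

Next fix $F_1$, and define a vector $y$ on $\mathcal V\setminus X_1$ as follows. Each $k$ satisfying the first two conditions of (7), with $v_k\notin X_1$, contributes $\ell_k/(8\mathcal R_k)$ to $y_{v_k}$. Thus $\mathbf 1^Ty\le n/(8\sigma)$. If $x$ vanishes on $X_1$, each such $k$ satisfies

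$$x_{v_k}^2\le2(x_{u_k}-x_{v_k})^2+2(\mathcal R_k/n)\,x^TL_+x .$$

Together with (1), this gives $\sum_vy_vx_v^2\le\frac12x^TL_+x$.

Regard $F_2$ as rooted at $X_1$ by adding the nodes of $Y_1$ as isolated roots. Then $p_A(F_1\cup F_2)=p_A(F_1)p_{X_1}(F_2)$. Let $\Phi_1$ be the quantity $\Phi(F_2)$ of Proposition III.1 for this $y$. That proposition, followed by (5) for $F_1$, yields $\sum p_A(F_1\cup F_2)e^{\Phi_1/2}\le\Psi$.

All contributions to $\Phi_1$ are nonnegative, and a linking edge has $g_{X_1\cup X_2}(v_k)\le\mathcal R_k/n$. Therefore

$$\sum_{k\text{ linking}}\ell_k\,g_{X_1}(v_k)/\mathcal R_k\le8\Phi_1+1 .$$

A linking edge also satisfies

$$\|(I-\Pi_1)\hat b_k\|^2=b_k^TG_{X_1}b_k/\mathcal R_k\le2g_{X_1}(v_k)/\mathcal R_k+2/n .$$

So the terms of (8) involving $I-\Pi_1$ total at most $16\Phi_1+4$. Exchanging the two forests and the two ends of each negative edge gives a quantity $\Phi_2$ with the same properties.

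Inequality (8) now implies $\Lambda/288\le\max\{\Phi_0,\Phi_1/2,\Phi_2/2\}+|A|$. Adding the three exponential bounds completes the proof. ∎

We can now prove the main result. The weights may range over many orders of magnitude, so the proof must select forests for which only a bounded number of scales matter on average.

**Theorem III.3.** *There is an absolute constant $C$ with the following property. For any demands and any positive weights $w$, a spanning tree $\mathcal T$ of $\mathcal G_+$ drawn with probability proportional to $w(\mathcal T)$ satisfies $\kappa(\mathcal T)\le C\lambda(w)\ln n$ with probability at least $1-1/n$. Consequently,*

$$\frac{\kappa}{C\ln n}\le\theta\le\kappa .$$

*Proof.* Keep the normalization $\lambda=1$, and let $\tau$ be the total weight of the spanning trees.

*Step 1: two likely events.* If $e$ lies on the tree path from $u$ to $v$, then $\mathcal T-e$ is a spanning forest rooted at $\{u,v\}$. This has probability at most $w_eD(\{u,v\})/\tau=w_e\mathcal R_{uv}$. There are at most $n^4/4$ choices of $e$ and $\{u,v\}$. So, except with probability $1/(4n)$,

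$$\mathcal R_{uv}\ge n^{-5}r_e\quad\text{for all }u,v\text{ and all }e\text{ on their tree path}. \tag{9}$$

A *label of size* $h\ge2$ is a tuple $(A,Q,Z_1,Z_2,\sigma)$ such that:

- $A$ is a set of $h$ nodes, and $Q$ is a set of $h-1$ positive edges;
- $Z_1$ and $Z_2$ are sets of at most $3h$ nodes each;
- $\sigma=n^{-5-7j}r_e$ for some $e\in\mathcal E_+$ and $1\le j\le n$;
- with $\Psi$ as in Proposition III.2,

$$w(Q)\,\Psi\,D(A)/\tau\le n^{42h}. \tag{10}$$

There are at most $n^h\cdot n^{2h}\cdot n^{12h}\cdot n^3\le n^{17h}$ labels of size $h$.

A *realization* of a label is a pair $(F_1,F_2)$ as in Proposition III.2 such that $F_1,F_2,Q$ partition the edges of a tree $\Gamma$ on $X_1\cup X_2$. In that case

$$\Pr(\Gamma\subseteq\mathcal T)=\frac{w(\Gamma)D(X_1\cup X_2)}{\tau}=\frac{w(Q)D(A)}{\tau}\,p_A(F_1\cup F_2).$$

Put $C_0=288\cdot64$. By Proposition III.2 and (10), the probability that $\mathcal T$ contains a realization of a given label with $\Lambda>C_0h\ln n$ is at most $3e^hn^{42h-64h}\le n^{-19h}$. Summing over labels gives $\sum_{h\ge2}n^{-2h}\le1/(2n)$. So with probability at least $1-1/n$, both (9) and the following statement hold:

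$$\Lambda\le C_0h\ln n\quad\text{for every }h\text{ and every realization in }\mathcal T\text{ of a label of size }h. \tag{11}$$

Fix such a tree and a subtree $S$ with at least one edge. By Proposition II.2, it suffices to find an edge with $c_S(e)\le8C_0\ln n$.

*Step 2: a skeleton of $S$.* Put $s_i=n^{-7i}\max_{e\in S}r_e$. An *$i$-cluster* is a component of $S$ after the edges with $r_e>s_i$ are deleted. Any two of its nodes have effective resistance at most $ns_i$. The only $0$-cluster is $S$.

Let $S_1$ be the smallest subtree containing all edges of $S$ with $r_e>s_1$. For $i=0,1,\dots$, call an $i$-cluster *active* if it contains a leaf of $S_{i+1}$. Let $S_{i+2}$ be the smallest subtree containing $S_{i+1}$ and all edges with $r_e>s_{i+2}$ in active $i$-clusters.

By minimality, each pendant edge of $S_i$ has $r_e>s_i$, and each leaf of $S_{i+2}$ lies in an active $i$-cluster. In particular, each active $(i+1)$-cluster lies in an active $i$-cluster.

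Let $h_i\ge2$ be the number of leaves of $S_i$, and let $j$ be the first index with $h_{j+1}\le2h_j$. Put $h=h_j$ and $\Gamma=S_{j+1}$, and let $A$ be the set of leaves of $S_j$. Then $j\le\log_2n$ and $h_1+\dots+h_j\le2h$. For $i\le j-1$, every $i$-cluster meeting $A$ is active.

For $a\in A$, let $e_a$ be its edge in $S_j$. Set $\sigma=n^{-5}s_j$.

*Step 3: the two forests.* Suppose the path of $k$ lies in $S$ and uses some $e_a$. Its largest resistance lies in $(s_{i+1},s_i]$ for some $i\le j-1$. The path lies in an $i$-cluster containing $a$, which is active. So all its edges with $r_e>s_{i+2}$ belong to $\Gamma$.

The path meets $\Gamma$ in a subpath containing $a$. Let $u',v'$ be the ends of this subpath nearest to $u_k,v_k$ respectively. By (9),

$$\mathcal R_k\ge n^{-5}s_{i+1}\ge\sigma,\qquad\mathcal R_{u_ku'},\ \mathcal R_{v_kv'}\le ns_{i+2}\le\mathcal R_k/n .$$

Assign each component of $\Gamma-A$ to side 1 or side 2 by an independent fair coin. Let $X_1$ consist of $A$ and side 1, and $X_2$ of $A$ and side 2. The nodes $u',v'$ do not lie in one component of $\Gamma-A$. Hence $u'\in X_1$ and $v'\in X_2$ with probability at least $1/4$, and then $k$ links $X_1,X_2$. A path contains at most two leaves of $S_j$, so some assignment satisfies

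$$\sum_{a\in A}c_S(e_a)\le8\Lambda. \tag{12}$$

Fix this assignment. Let $Q$ consist of the edges $e_a$ for all but one $a\in A$. Then $\Gamma-Q$ is a forest rooted at $A$. Let $F_i$ be its restriction to $X_i$, and $Z_i$ the set of leaves of $F_i$ outside $A$. Each such leaf is a leaf of $\Gamma$ or an end of an edge of $Q$, so $|Z_1\cup Z_2|\le3h$.

*Step 4: verification of (10).* A leaf $z$ of $\Gamma$ shares a $(j-1)$-cluster with a node of $A$. Thus $g_A(z)\le n^8s_j$, and its factor in $\Psi$ is at most $1+n^7\le n^8$.

An edge $e\in Q$ has at most one end $z$ outside $A$, and $g_A(z)\le r_e$. Since $r_e>s_j$, its factor is at most $n^4r_e/s_j$, a number greater than one. As $\Gamma$ has at most $2h$ leaves,

$$w(Q)\,\Psi\le n^{20h}s_j^{-(h-1)}. \tag{13}$$

For $i\le j-1$, let $m_i\le h_{i+1}$ be the number of $i$-clusters meeting $A$, and put $m_j=h$. Order $A$ as $a_1,\dots,a_h$ so that, for each $i\le j-1$, the first $m_i$ nodes represent these clusters. By (4),

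$$D(A)/\tau=\prod_{t=2}^hg_{\{a_1,\dots,a_{t-1}\}}(a_t).$$

For $m_i<t\le m_{i+1}$, the factor is at most $ns_i=n^{1+7(j-i)}s_j$. Also,

$$\sum_{i=0}^{j-1}(j-i)(m_{i+1}-m_i)=\sum_{i=1}^j(m_i-1)\le3h .$$

Hence $D(A)/\tau\le n^{22h}s_j^{h-1}$, which with (13) proves (10).

We have found a realization in $\mathcal T$ of a label of size $h$. By (11) and (12), some $e_a$ has $c_S(e_a)\le8C_0\ln n$. This proves the first assertion with $C=8C_0$. The second follows by taking the infimum over $w$ and using Proposition II.3. ∎

The proof is constructive. From any weighting, one samples a tree and orders it by the greedy rule of Proposition II.2.

## IV. Consensus with Negative Weights

Consider the protocol $\dot x=-Lx$, where $L$ is the signed Laplacian, and take unit demands. Each number $\mathcal R_k^{-1}$ is a stability margin measured with the other negative edges absent. The trajectories remain bounded when all magnitudes are at most $\mathcal R_k^{-1}/\lambda(w)$, and no larger common fraction has this property.

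For example, let $\mathcal G_+$ be the path $1,2,3,4$ with weights $1,t,1$, and let the negative edges be $(1,3)$ and $(2,4)$. Their paths overlap, and $\lambda=1+1/(1+t)$. With $t=1$ they can use two thirds of their margins, and with $t=98$ they can use $99\%$. Here $\theta=1$, but the infimum is not attained. If the negative edge $(1,4)$ is added, the width becomes $2$. By Theorem II.5, no weights then allow a common fraction above one half.

Widely separated weights can be unavoidable. On the path $0,1,\dots,n-1$, take the negative edges $(0,i)$ for $i\ge2$, so that $\kappa=1$. Suppose all weight ratios are at most $\Delta$. Then at least $(n-2)/(1+\log_2(n\Delta))$ of the resistances $\mathcal R_{0i}$ agree within a factor of two. Since $\langle\hat b_{0i},\hat b_{0j}\rangle=\sqrt{\mathcal R_{0i}/\mathcal R_{0j}}$ for $i\le j$, the number $\lambda$ is at least $1/\sqrt2$ times this count. Keeping $\lambda$ bounded therefore requires $\Delta=2^{\Omega(n)}$.

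Theorem III.3 also determines how hard the design problem is. The reduction below adapts the one for paths with forbidden pairs [14].

**Theorem IV.1.** *Fix $0<\varepsilon<1$ and take unit demands. It is NP-hard to distinguish $\theta=1$ from $\theta\ge n^{1-\varepsilon}$, even when $\mathcal G_+$ is series-parallel and the negative edges form a forest.*

*Proof.* Take a 3-CNF formula with $m$ clauses, and put $K=m^{\lceil2/\varepsilon\rceil}$. Between nodes $a$ and $b$, connect the following in series:

1. for each variable, two parallel branches, one for each truth value;
2. a path $p_1,\dots,p_K,q_K,\dots,q_1$;
3. for each clause, three parallel branches, one for each literal.

Each branch is a path with one interior node initially. For each occurrence of a literal, insert $K$ new nodes into its clause branch and $K$ new nodes into the variable branch that makes it false. Join these two groups by a matching of negative edges. Finally, add the negative edges $(a,p_i)$ and $(b,q_i)$ for $1\le i\le K$. The negative edges form a forest, and $n=O(mK)$.

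Suppose the formula is satisfiable. Follow a satisfying assignment and a true literal of each clause to obtain a path from $a$ to $b$. No matching edge has both ends on this path. Grow the path from $a$ to $p_K$ and from $b$ to $q_K$, add $(p_K,q_K)$, and then attach the remaining nodes one at a time. Each step closes at most one negative edge, so $\theta=\kappa=1$.

Suppose the formula is unsatisfiable, and let $S$ be the path from $a$ to $b$ in any spanning tree. It selects an assignment and a literal of each clause, and some selected literal is false. Thus $K$ matching edges have both ends in $S$, and their paths cover the portion from $p_1$ to $q_1$. The portion from $a$ to $p_1$ is covered by the paths of the $K$ edges $(a,p_i)$, and the portion from $q_1$ to $b$ is covered similarly.

Proposition II.2 gives $\kappa\ge K$. By Theorem III.3, $\theta\ge K/(C\ln n)$, which exceeds $n^{1-\varepsilon}$ for large $m$. ∎

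The exponent is optimal for this class. When the negative edges form a forest, every weighting has $1\le\lambda\le n-1$.

## V. Concluding Remarks

A choice of positive weights can replace the disjointness hypothesis of [1], to arbitrary accuracy, exactly when some ordered spanning tree closes the negative edges one at a time. For other placements, the same width determines the unavoidable loss within $O(\log n)$. It does so within a factor of $9$ on trees and exactly on paths.

We do not know whether the logarithm in Theorem III.3 is necessary. The star example shows only that $\kappa/\theta$ can approach $2$. We have also not characterized the placements for which the infimum $\theta$ is attained.
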